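\documentclass[a4paper,10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\title{Closeness of Learned Stochastic Reduced Models to POD: A Residual Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the result of Freitag, Nicolaus and Redmann that operator inference for bilinear stochastic differential equations yields a reduced model close, in coefficients and in distribution, to the one obtained by proper orthogonal decomposition (POD).
The exact projected mean and covariance are inserted into the moment equations of the POD model, and the inference errors are read off from the residuals.
Consistent estimators and projected samples are covered by a single estimate.
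No perturbation theory for least squares problems and no comparison of sample paths is required, and the constants are explicit.
\end{abstract}

\section{Introduction}
Spatially discretised stochastic partial differential equations are often too large to be sampled repeatedly.
Model order reduction replaces such a full order model (FOM) by a reduced order model (ROM).
The FOM considered here is the stochastic differential equation (SDE)
\begin{equation}\label{eq:FOM}
\mathrm{d}X(t)=\Big[AX(t)+Bu(t)+\sum_{k=1}^m N_kX(t)u_k(t)\Big]\rmd t+M\rmd W(t),\qquad X(0)=X_0,
\end{equation}
in $\R^n$, for $t\in[0,T]$.
The control $u:[0,T]\to\R^m$ is deterministic and integrable, $W$ is a Wiener process with correlation matrix $K$, and $X_0$ is a possibly degenerate Gaussian vector independent of $W$.
We collect the coefficients in $O=[A,B,N_1,\dots,N_m]$ and $H=MKM^T$.

Intrusive methods work with these coefficients.
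Proper orthogonal decomposition (POD) \cite{KV} selects a matrix $V\in\R^{n\times r}$ with orthonormal columns, spanning a subspace $\mathcal V_r$.
The POD-ROM is the equation of type \eqref{eq:FOM} with state $X_r$, initial value $V^TX_0$, noise term $V^TM\rmd W$, and coefficients
\[
O_r=[V^TAV,\;V^TB,\;V^TN_1V,\dots,V^TN_mV],\qquad H_r=V^THV.
\]

Nonintrusive methods see only data.
Operator inference (OpInf), introduced for deterministic systems by Peherstorfer and Willcox \cite{PW}, fits reduced coefficients by least squares.
Freitag, Nicolaus and Redmann \cite{FNR} carried it over to \eqref{eq:FOM} by fitting the equations for the mean and the covariance, using $L$ samples and finite differences of step $h$.
Their main result says that, under a rank condition and for suitable $L$, $h$ and $r$, the OpInf ROM is arbitrarily close to the POD-ROM with probability $1$, in coefficients and in distribution.
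Their proof has three stages.
Least squares perturbation theory \cite[Theorem 5.3.1]{GVL} handles consistent estimators of the POD-ROM moments \cite[Theorems 3 and 4]{FNR}.
Projected FOM samples are then compared, one by one, with samples of the POD-ROM \cite[Proposition 1]{FNR}.
Two Gronwall arguments lead from coefficients to moments \cite[Theorems 5 and 6]{FNR}.
We know of no other proof.

The goal of this paper is to replace the first two stages by one direct computation.
We never ask how far the data are from a \emph{solution} of the POD-ROM, only how well they satisfy its \emph{moment equations}.
The drift error is a residual times a pseudoinverse, and the diffusion error is an average of residuals.

For the drift, this idea comes from the deterministic theory.
Peherstorfer \cite{P} analysed the closure error of projected data, and Gruber and Tezaur \cite{GT} used a residual splitting for Hamiltonian systems.
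Closest to our argument is the work of Rettberg et al.\ \cite[Theorem 3.1]{R}, which contains identity \eqref{eq:idO} below for deterministic linear time-invariant systems.
What we add is the corresponding identity for the diffusion, the bound on the covariance residual, and the observation that these settle both kinds of data at once.
The third stage remains the classical Gronwall argument, carried out once.

Section \ref{sec:method} recalls the method.
Section \ref{sec:proj} computes the residuals.
In Section \ref{sec:close}, Theorem \ref{thm:fixed} bounds the inference errors for a fixed step, and Theorem \ref{thm:main} deduces the closeness result.
The remarks after it match our statements with those of \cite{FNR}.

\section{Operator inference in the SDE setting}\label{sec:method}
Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $w(t)=(1+\|u(t)\|^2)^{1/2}$.
For a block matrix $O=[A,B,N_1,\dots,N_m]$ of any state dimension, put
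\[
\Psi_O(t)=A+\sum_{k=1}^m u_k(t)N_k,\qquad \Lambda_O(t)Z=\Psi_O(t)Z+Z\Psi_O(t)^T.
\]
Both are linear in $O$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\|\Psi_O\|\le w\|O\|,\qquad \|\Lambda_OZ\|\le 2w\|O\|\,\|Z\|.
\end{equation}
With $\dot\Phi=\Psi_O\Phi$ and $\Phi(0)=I$, the solution of \eqref{eq:FOM} is
\[
X(t)=\Phi(t)\Big(X_0+\int_0^t\Phi^{-1}Bu\rmd\theta+\int_0^t\Phi^{-1}M\rmd W\Big).
\]
Thus $X(t)$ is Gaussian.
By It\^o's isometry and differentiation, its mean $E$ and covariance $C$ are absolutely continuous solutions of
\begin{equation}\label{eq:moments}
\dot E=\Psi_OE+Bu,\qquad \dot C=\Lambda_OC+H.
\end{equation}
These equations hold almost everywhere, and we let $\dot E$ and $\dot C$ denote the right-hand sides at every $t$.
The same applies to the moments $E_r,C_r$ of the POD-ROM.

Fix nodes $t_0,\dots,t_s\in[0,T]$ with $s\ge1$, and write
\[
\|f\|_s=\Big(\frac1{s+1}\sum_{i=0}^s\|f(t_i)\|^2\Big)^{1/2}.
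\]
Derivatives are approximated by any difference formula
\begin{equation}\label{eq:FD}
\partial_hf(t_i)=\frac1h\sum_{|j|\le p}\alpha_jf(t_i+jh),\qquad \sum_j\alpha_j=0,\quad\sum_jj\alpha_j=1.
\end{equation}
Here $p$ is fixed.
The weights may depend on $i$ and $h$, are uniformly bounded, and vanish if $t_i+jh\notin[0,T]$.
The input of the method consists of estimates $y(t)\in\R^r$ of the mean and $Y(t)\in\R^{r\times r}$ of the covariance at finitely many observation times, namely the nodes and the points used in \eqref{eq:FD}.

\paragraph{Drift operator inference}
Let $z_y=[y^T,u^T,(u\otimes y)^T]^T$.
Let $D$ and $R$ be the matrices with columns $z_y(t_i)$ and $\partial_hy(t_i)$, $i=0,\dots,s$.
The inferred drift minimises $\|R-\tilde OD\|$ over $\tilde O$.
If $D$ has full row rank, it equals
\begin{equation}\label{eq:O}
\hat O=RD^+,\qquad D^+=D^T(DD^T)^{-1}.
\end{equation}

\paragraph{Diffusion operator inference}
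Let $S_i=(\partial_hY-\Lambda_{\hat O}Y)(t_i)$.
The inferred diffusion matrix minimises $\sum_{i=1}^s\|S_i-\tilde H\|^2$ over $\tilde H$.
It is therefore the arithmetic mean
\begin{equation}\label{eq:H}
\hat H=\frac1s\sum_{i=1}^sS_i.
\end{equation}
The OpInf ROM is the equation of type \eqref{eq:FOM} with coefficients $\hat O$ and $\hat H_+$, where $\hat H_+$ is the symmetric positive semidefinite matrix nearest to $\hat H$.
It is obtained by symmetrising and discarding negative eigenvalues \cite{Hi}.
Projection onto a closed convex set does not increase distances, so
\begin{equation}\label{eq:psd}
\|\hat H_+-H_r\|\le\|\hat H-H_r\|.
\end{equation}
As in the analysis of \cite{FNR}, no regularisation or further truncation is applied.

\section{Projection onto $\mathcal V_r$}\label{sec:proj}
In \cite{FNR}, the columns of $V$ are left singular vectors of a matrix of state snapshots or of a matrix of empirical moments.
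Every column of the second matrix is a linear combination of snapshots, so its column space lies in that of the first; this is \cite[Theorem 2]{FNR}.
For us, $V$ is any fixed matrix with orthonormal columns.
Put
\[
Q=I-VV^T,\qquad E_V=V^TE,\qquad C_V=V^TCV,
\]
and define $\delta,\kappa\ge0$ by
\[
\delta^2=\max_{t\in[0,T]}\mathbb E\|QX(t)\|^2,\qquad \kappa^2=\max_{t\in[0,T]}\tr C_V(t).
\]
The projected moments satisfy the moment equations of the POD-ROM up to residuals of order $\delta$.

\begin{lemma}\label{lem:res}
We have
\[
\dot E_V=O_rz_{E_V}+g,\qquad \dot C_V=\Lambda_{O_r}C_V+H_r+G+G^T,
\]
where $\|g\|\le w\|O\|\delta$ and $\|G\|\le w\|O\|\kappa\delta$.
\end{lemma}
\begin{proof}
Since $I=VV^T+Q$, we have $V^T\Psi_O=\Psi_{O_r}V^T+V^T\Psi_OQ$.
Inserting this into the projection of \eqref{eq:moments} gives both equations, with $g=V^T\Psi_OQE$ and $G=V^T\Psi_OQCV$.
By the Cauchy--Schwarz inequality, $QE=\mathbb E[QX]$ has norm at most $\delta$, and $QCV=\mathbb E[QX(V^TX-E_V)^T]$ has norm at most $\kappa\delta$.
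Now use \eqref{eq:CS}.
\end{proof}

From now on, the method is fed with estimators $(y^L,Y^L)$ that converge almost surely to $(E_V,C_V)$ at each observation time as $L\to\infty$.
Its output is denoted by $\hat O^{L,h},\hat H^{L,h}$.
This covers both kinds of data in \cite{FNR}.
\begin{enumerate}
\item[(I)] \emph{Projected samples.}
The sample mean and covariance of $L$ independent copies of $V^TX$ qualify, by the strong law of large numbers.
\item[(II)] \emph{Almost surely convergent estimators of $(E_r,C_r)$.}
Regard the POD-ROM as the FOM and take $V=I_r$.
Then $O_r$ and $H_r$ are unchanged, $(E_V,C_V)=(E_r,C_r)$, and $\delta=0$.
\end{enumerate}

\section{Closeness to the POD-ROM}\label{sec:close}
Let $D,R,S_i,\hat O^h,\hat H^h$ now denote the quantities of Section \ref{sec:method} for the exact input $(E_V,C_V)$.
Define
\[
\sigma=\lambda_{\min}\Big(\frac{DD^T}{s+1}\Big)^{1/2},\quad \mu=\|w\|_s,\quad
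\tau_E=\|\partial_hE_V-\dot E_V\|_s,\quad \tau_C=\|\partial_hC_V-\dot C_V\|_s.
\]

\begin{theorem}\label{thm:fixed}
Let $D$ have full row rank.
As $L\to\infty$, the quantities computed from $(y^L,Y^L)$ converge almost surely to $D,R,S_i,\hat O^h,\hat H^h$, respectively.
Moreover,
\begin{align*}
\|\hat O^h-O_r\|&\le\big(\tau_E+\mu\|O\|\delta\big)/\sigma,\\
\|\hat H^h-H_r\|&\le\sqrt2\,\big(\tau_C+2\mu\|O\|\kappa\delta+2\mu\kappa^2\|\hat O^h-O_r\|\big).
\end{align*}
\end{theorem}
\begin{proof}
Full row rank is an open condition on the finitely many input values.
Where it holds, all five quantities are continuous functions of these values, by \eqref{eq:O} and \eqref{eq:H}.
This proves the convergence.

Since $DD^+=I$,
\begin{equation}\label{eq:idO}
\hat O^h-O_r=(R-O_rD)D^+.
\end{equation}
By Lemma \ref{lem:res}, the columns of $R-O_rD$ are $(\partial_hE_V-\dot E_V+g)(t_i)$.
Hence this matrix has norm at most $\sqrt{s+1}\,(\tau_E+\mu\|O\|\delta)$.
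The spectral norm of $D^+$ is $1/(\sigma\sqrt{s+1})$, and the first bound follows.

By \eqref{eq:H} and Lemma \ref{lem:res},
\begin{equation}\label{eq:idH}
\hat H^h-H_r=\frac1s\sum_{i=1}^s\Big(\partial_hC_V-\dot C_V+G+G^T-\Lambda_{\hat O^h-O_r}C_V\Big)(t_i).
\end{equation}
For any $f$, the Cauchy--Schwarz inequality gives $\|\frac1s\sum_{i=1}^sf(t_i)\|\le\sqrt2\,\|f\|_s$.
The second bound now follows from the bound on $G$, from \eqref{eq:CS}, and from $\|C_V\|\le\tr C_V\le\kappa^2$.
\end{proof}

To let $h\to0$, the differences must be consistent and the rank must not degenerate:
\begin{equation}\label{eq:A}
\tau_E,\tau_C\to0,\qquad \sigma\to\sigma_0>0,\qquad \mu\to\mu_0<\infty.
\end{equation}
In \cite{FNR} this step is tacit: the difference error is taken to vanish, and the perturbation constants are treated as independent of $h$.
We justify it from the rank condition, both for fixed nodes and for refined grids.

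\begin{lemma}\label{lem:h}
Property \eqref{eq:A} holds in each of the following cases.
\begin{enumerate}
\item[(a)] The nodes are fixed, \eqref{eq:moments} holds at them in the classical sense, and $D$ has full row rank.
\item[(b)] The nodes are $t_i=ih$ with $h=T/s$, the control is Riemann integrable, and $D$ has full row rank for some set of nodes at which $u$ is continuous.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f=E_V$ or $f=C_V$, formula \eqref{eq:FD} gives
\[
(\partial_hf-\dot f)(t_i)=\frac1h\sum_j\alpha_j\int_{t_i}^{t_i+jh}\big(\dot f(t)-\dot f(t_i)\big)\rmd t.
\]
In case (a), each integral is $o(h)$ by differentiability, and $\sigma,\mu$ do not depend on $h$.

In case (b), $\dot f$ is bounded and almost everywhere continuous.
So the displayed errors are uniformly bounded, and the step functions taking these values on $[t_i,t_{i+1})$ tend to $0$ almost everywhere.
Dominated convergence gives $\tau_E,\tau_C\to0$.
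By convergence of Riemann sums, $\mu^2\to\frac1T\int_0^Tw^2\rmd t$ and $DD^T/(s+1)\to\Gamma:=\frac1T\int_0^Tz_{E_V}z_{E_V}^T\rmd t$.
If $v^T\Gamma v=0$, then $v^Tz_{E_V}$ vanishes at every continuity point of $u$, and the rank assumption forces $v=0$.
Thus $\sigma_0^2=\lambda_{\min}(\Gamma)>0$.
\end{proof}

Both equations in \eqref{eq:moments} are linear, so one standard estimate carries the coefficient errors over to both moments.
Here $|\cdot|$ denotes the operator norm.

\begin{lemma}\label{lem:ode}
Let $x$ and $\hat x$ be absolutely continuous solutions of $\dot x=Fx+f$ and $\dot{\hat x}=\hat F\hat x+\hat f$ in a Euclidean space, with coefficients integrable on $[0,T]$.
Then
\[
\|\hat x(t)-x(t)\|\le\Big(\|\hat x(0)-x(0)\|+\max_{[0,T]}\|x\|\int_0^t|\hat F-F|+\int_0^t\|\hat f-f\|\Big)\exp\int_0^t\big(|F|+|\hat F-F|\big).
\]
\end{lemma}
\begin{proof}
Fix $t$ and call the first factor on the right $b$.
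The difference $\Delta=\hat x-x$ solves $\dot\Delta=\hat F\Delta+(\hat F-F)x+\hat f-f$.
Hence $\|\Delta(\theta)\|\le\varphi(\theta):=b+\int_0^\theta|\hat F|\,\|\Delta\|$ for $\theta\le t$, and $\dot\varphi\le|\hat F|\varphi$ almost everywhere on $[0,t]$.
Therefore $\varphi(\theta)\exp(-\int_0^\theta|\hat F|)$ is non-increasing there, and $\varphi(t)\le b\exp\int_0^t|\hat F|$.
\end{proof}

We can now state the closeness result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:A}, for instance through Lemma \ref{lem:h}, and put $\eta=\|\hat O^{L,h}-O_r\|+\|\hat H^{L,h}-H_r\|$.
\begin{enumerate}
\item For every $\epsilon>0$ there is an $h_0>0$ such that, for each step $h\le h_0$, with probability $1$ and for all sufficiently large $L$,
\[
\eta\le\epsilon+c_0\delta,\qquad c_0=\mu_0\|O\|\Big(3\kappa+\frac{1+3\mu_0\kappa^2}{\sigma_0}\Big).
\]
\item Run the OpInf ROM and the POD-ROM from a common Gaussian initial value with a common integrable control, not necessarily those used in training.
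Then the moments $\hat E_r,\hat C_r$ of the OpInf ROM satisfy
\[
\max_{[0,T]}\big(\|\hat E_r-E_r\|+\|\hat C_r-C_r\|\big)\le c_1\eta\,e^{c_1\eta},
\]
where $c_1$ depends only on $O_r$, $H_r$, $T$, the initial value and the control.
As $\eta\to0$, the state of the OpInf ROM at each time converges in distribution to that of the POD-ROM.
\end{enumerate}
In particular, if $\delta=0$, the two ROMs are arbitrarily close with probability $1$, in coefficients and in distribution, for small $h$ and large $L$.
For data of kind (II), $\delta=0$ holds for every $r$.
For data of kind (I), it holds whenever $X$ stays in $\mathcal V_r$, and so at the latest for $r=n$.
\end{theorem}
\begin{proof}
Adding the bounds of Theorem \ref{thm:fixed} and using \eqref{eq:A} and $2\sqrt2<3$, we get
\[
\limsup_{h\to0}\big(\|\hat O^h-O_r\|+\|\hat H^h-H_r\|\big)\le c_0\delta.
\]
Together with the almost sure convergence in $L$, this proves the first statement.

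For the second, let $\omega=\int_0^Tw\rmd t\ge T$, formed with the control at hand.
Apply Lemma \ref{lem:ode} with $F=\Psi_{O_r}$ and with $F=\Lambda_{O_r}$.
By \eqref{eq:CS} and \eqref{eq:psd},
\begin{align*}
\|\hat E_r-E_r\|&\le(1+\max\|E_r\|)\,\omega\eta\,e^{\omega(\|O_r\|+\eta)},\\
\|\hat C_r-C_r\|&\le(1+2\max\|C_r\|)\,\omega\eta\,e^{2\omega(\|O_r\|+\eta)}.
\end{align*}
Both states are Gaussian.
Convergence of their means and covariances therefore implies convergence of the characteristic functions, and hence convergence in distribution.
\end{proof}

The proof is now complete.
The following remarks only compare the statements with those of \cite{FNR}.

\begin{remark}[Consistent estimators]
For data of kind (II), $D$ is the matrix on which \cite{FNR} imposes its rank condition.
Parts 1 and 2 of \cite[Theorem 3]{FNR} state the convergence to $D$ and $R$; these are affine in the input, so no rank condition is needed.
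Part 1 of \cite[Theorem 4]{FNR} states the convergence to $S_i$.
The last parts of both theorems are Theorem \ref{thm:main}(1) with $\delta=0$, because exact derivatives give $\hat O=O_r$ and $\hat H=H_r$ in \eqref{eq:idO} and \eqref{eq:idH}.

On refined grids, some regularity of the training control is unavoidable.
Doubling $u$ on the countable set of all grid points leaves $X$ unchanged but halves the inferred input and bilinear coefficients.
\end{remark}

\begin{remark}[Projected samples]
In \cite[Proposition 1]{FNR} it is assumed that $\|X(t)-VX_r(t)\|<\delta'$ almost surely for all $t$.
Since $QX=Q(X-VX_r)$, this implies $\delta\le\delta'$.
It also gives $\|z_{E_V}-z_{E_r}\|=w\|E_V-E_r\|\le w\delta'$.
Hence $\sigma\ge\sigma'-\mu\delta'$, where $\sigma'$ is defined like $\sigma$ with $E_r$ in place of $E_V$.
So Theorem \ref{thm:fixed} applies under the hypotheses of \cite{FNR} once $\mu\delta'<\sigma'$.

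We did not use that proposition, but it too has a short proof.
The vector $X(t)-VX_r(t)$ is Gaussian and bounded, hence almost surely constant.
The sample means of $V^TX(t)$ and $X_r(t)$ therefore differ by less than $\delta'$, and their sample covariances are equal.
\end{remark}

\begin{remark}[Choice of $r$]
The rank condition refers to the dimension $r$ actually used, and $\delta$ must be small \emph{relative to} $\sigma_0$.
Rettberg et al.\ \cite{R} pointed out this effect for deterministic systems.
It cannot be avoided here either.
Take $n=2$, $r=m=1$, $u(t)=t$, $B=0$, $N_1=0$, $K=1$, $\lambda>0$ and
\[
A=\begin{bmatrix}2&-1\\0&1\end{bmatrix},\qquad V=M=\begin{bmatrix}1\\0\end{bmatrix},\qquad X_0=\lambda\begin{bmatrix}1\\1\end{bmatrix}.
\]
Then $X-VX_r=\lambda[e^t-e^{2t},e^t]^T$ is as small as we please.
The rank condition holds on fine grids for both $E_V=\lambda e^t$ and $E_r=\lambda e^{2t}$.
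However, $\dot E_V=E_V$, so \eqref{eq:idO} with $[1,0,0]$ in place of $O_r$ gives $\hat O^h\to[1,0,0]$ for every $\lambda$, whereas $O_r=[2,0,0]$.
\end{remark}

\begin{remark}[Moment bounds]
Lemma \ref{lem:ode} allows arbitrary integrable coefficients.
It is \cite[Theorem 6]{FNR}, and with $FZ=\Psi Z+Z\Psi^T$ it gives \cite[Theorem 5]{FNR} with the exponent $2\int_0^t\|\hat\Psi-\Psi\|$.
The factor $2$ is missing there, and it is necessary.
For the scalar equations with $\Psi=0$, $\hat\Psi=a$, no source terms and initial value $1$, the error is $e^{2at}-1$.
For fixed $t>0$, this outgrows every bound $(\alpha+\beta at)e^{at}$ as $a\to\infty$.
\end{remark}

\section{Conclusion and further research}
The closeness of the OpInf ROM to the POD-ROM was derived from the two identities \eqref{eq:idO} and \eqref{eq:idH} and one estimate for linear differential equations.
Randomness enters only through the convergence of finitely many estimators.
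Because the residuals come from the exact moment equations, the projection error is never divided by $h$, and it needs to be small only in mean square.
The limit $L\to\infty$ was taken at a fixed step.
A natural next question is how many samples a given accuracy requires when $L$ and $h$ vary together.

\end{document}
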